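\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage{sectsty}
\allsectionsfont{\sffamily\mdseries\upshape}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\renewcommand{\P}{\mathbb P}

\title{Counting continuation intervals in stopping problems\\ with an unknown state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ekstr\"om and Wang solved a hiring problem in which an unknown type, one of two, determines the drift of an
observed Brownian motion, the payoff and the distribution of a random horizon. The solution is a threshold
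rule. We ask how much of this structure remains with $n$ types, when the payoff need not be monotone in the
drift. If the horizon is independent of the type, then the continuation region at a given time consists of
at most $\lceil n/2\rceil$ intervals, which is sharp. With type-dependent exponential horizons there can be
$2\lfloor (n-1)/8\rfloor^2$ intervals, even if the hazard rates are arbitrarily close to each other.
For exponential horizons the number of intervals is nevertheless bounded in terms of $n$ alone, and it is
polynomially bounded if and only if the planar fewnomial problem of real algebraic geometry has a polynomial
bound. With H\"older continuous hazard rates, three types can produce infinitely many intervals.
\end{abstract}

\section{Introduction}

Explicit solutions of optimal stopping problems usually start from a guess about the number of free
boundaries. Under incomplete information, the right guess may depend on the number of possible states.
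We examine this dependence for the hiring problem
\begin{equation}\label{intro}
\sup_\tau \E_\pi\left[e^{-r\tau}g_\theta 1_{\{\tau<\gamma\}}\right],\qquad X_t=\mu_\theta t+W_t,
\end{equation}
where $r>0$, $\theta$ is the unknown type of a candidate, $X$ is an observed test score, and $\gamma$ is the
time at which the candidate is lost. Ekstr\"om and Wang \cite{EW} introduced a framework in which the
distribution of $\gamma$ depends on $\theta$. For two types and exponential horizons they solved
\eqref{intro}: one hires when $X$ first crosses a straight line. Their Markovian reformulation carries over
to $n$ types, and $(t,X_t)$ remains a sufficient statistic. It is thus natural to ask whether the optimal
rule also remains simple.

For problems without a state-dependent horizon, there are structural results in both directions. In
sequential testing of the sign of a drift, two boundaries suffice under a general prior, see \cite{EV1}.
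For a Brownian bridge with an unknown pinning point, a two-point prior can already give a disconnected
stopping region, see \cite{EV2}. In another problem with an unknown drift, connectedness of the continuation
region under general priors is listed as an open question in \cite{GK}. We are not aware of earlier upper or
lower bounds for the number of boundaries in \eqref{intro} in terms of the number of types.

In this article we count the \emph{continuation intervals}, i.e.\ the connected components of the set of
scores for which waiting is strictly better than hiring at a given time. There are three regimes.
\begin{itemize}
\item[(i)] If all types have the same survival function, then the largest possible number of intervals is
$\lceil n/2\rceil$ (Proposition~\ref{linear} and Remark~\ref{sharp}).
\item[(ii)] For type-dependent exponential horizons, the largest possible number $N(n)$ satisfies
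\[2\lfloor (n-1)/8\rfloor^2\leq N(n)<3\cdot 2^{(n+1)(2n+1)}.\]
The lower bound holds with all hazard rates in any prescribed open interval (Theorem~\ref{quadratic}).
Moreover, if $S(m)$ is the largest number of non-degenerate positive solutions of two polynomial equations in
two variables with $m$ monomials in total, then
\[N(n)\leq S(2n+4)\qquad\text{and}\qquad S(m)\leq N(m^2+m)\]
(Theorem~\ref{main}).
\item[(iii)] For continuously differentiable survival functions, which is the class considered in \cite{EW},
three types can give infinitely many intervals (Theorem~\ref{infinite}).
\end{itemize}
We do not determine the order of growth of $N$, and (ii) shows what this would involve. The finiteness of
$S$ is due to Khovanskii \cite{Kh}, and we use the bound of Bihan and Sottile \cite{BS}. Whether $S$ grows
polynomially is, to our knowledge, open, see \cite{KPT}; the constructions known to us, e.g.\ \cite{B}, give
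order $m^2$. A polynomial upper bound for $N$ would settle this question, and a superquadratic lower bound
for $N$ would give one for $S$.

The lower bounds concern the exact shape of the optimal rule, not the loss from using a simpler one. The
examples use a weak signal, a suitably chosen prior, and payoffs that are not monotone in the drift. The last
feature is necessary, see Remark~\ref{monotone}.

We first apply the measure change of \cite{EW}, which goes back to \cite{K}. Next we show that, for arbitrary
horizons, the number of continuation intervals is at most the number of components of an explicit planar set
whose definition does not involve the value function (Theorem~\ref{count}). The proof combines comparison
with a harmonic function, a familiar device in optimal stopping (see, e.g., \cite{CI}), with a Jordan curve
argument of the kind used in Sturm theory for parabolic equations (see \cite{A} and \cite{M}). For the lower
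bounds we show that, when the signal is weak, it suffices to examine deterministic stopping times. The last
two sections contain the examples.

\section{Problem specification}

Let $\theta$ take the values $1,\dots,n$ with positive probabilities $\pi_1,\dots,\pi_n$ under $\P_\pi$, and
let $W$ be a standard Brownian motion independent of $(\theta,\gamma)$. The horizon has survival functions
\[\P_\pi(\gamma>t\,\vert\,\theta=i)=F_i(t),\]
where, as in \cite{EW}, each $F_i$ is positive, non-increasing and continuously differentiable, with
$F_i(0)=1$. The \emph{hazard rate} of type $i$ is $\lambda_i=-F_i'/F_i$, and the horizons are
\emph{exponential} if each $\lambda_i$ is a non-negative constant. The score is $X_t=\mu_\theta t+W_t$, where
$\mu_1\leq\dots\leq\mu_n$. The payoffs $g_i$ are non-zero constants. Type $i$ is \emph{good} if $g_i>0$ and
\emph{bad} if $g_i<0$. A discount rate $r>0$ is fixed throughout, and
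\begin{equation}\label{osp}
V=\sup_{\tau\in\mathcal T^{X,\gamma}}\E_\pi\left[e^{-r\tau}g_\theta1_{\{\tau<\gamma\}}\right],
\end{equation}
where $\mathcal T^{X,\gamma}$ is the set of stopping times of the right-continuous filtration generated by
$X$ and $1_{\{\cdot\geq\gamma\}}$. We call $a_i:=\pi_ig_i$ the \emph{weight} of type $i$.

An \emph{exponential sum} on $\R$ or $\R^2$ is a finite sum $\sum_j c_je^{w_j\cdot z}$ with real coefficients
and distinct real \emph{exponents} $w_j$. We will use Descartes' rule of signs in the following form, see
\cite[Part V]{PSz}. The number of real zeros of a non-zero exponential sum on $\R$, counted with
multiplicity, is at most the number of sign changes of its coefficients, ordered by exponent.

\section{Reformulation of the problem using a measure change}

As in \cite[Section 3]{EW}, for each $\tau\in\mathcal T^{X,\gamma}$ there is a stopping time $\tau'$ of $X$
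alone with $\tau\wedge\gamma=\tau'\wedge\gamma$. From now on, all stopping times therefore refer to the
right-continuous filtration of the coordinate process $B$ on $C[0,\infty)$. We write $\E^\mu$ for expectation
when $B$ is a Brownian motion from $0$ with drift $\mu$, and $\E=\E^0$. Let
\[Z_i(t,x):=e^{\mu_ix-\mu_i^2t/2},\qquad G(t,x):=\sum_{i}a_ie^{-rt}F_i(t)Z_i(t,x).\]
By Girsanov's theorem,
\begin{equation}\label{v}
v(t,x):=\sup_\tau\E\left[G(t+\tau,x+B_\tau)\right]
=\sup_\tau\sum_i a_iZ_i(t,x)\,\E^{\mu_i}\left[e^{-r(t+\tau)}F_i(t+\tau)\right],
\end{equation}
with zero payoff on $\{\tau=\infty\}$. Conditioning on $\theta$ in \eqref{osp} gives $V=v(0,0)$.

The functions $e^{-rt}F_i(t)$ are bounded and uniformly continuous, so the last expression in \eqref{v} shows
that $v$ is continuous. It also gives
\begin{equation}\label{decay}
0\leq v(t,x)-G(t,x)\leq 2e^{-rt}\sum_i|a_i|Z_i(t,x).
\end{equation}
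If $\mu_i\neq0$, then $\sup_t(\mu_iB_t-\mu_i^2t/2-rt)$ is exponentially distributed with parameter
$1+2r/\mu_i^2>1$. Hence the gain process is dominated by an integrable random variable, and it tends to $0$
at infinity. By the general theory (see \cite[Chapter I]{PS}), $v(t,x+B_t)$ is a supermartingale, and it is
a martingale up to the first entry time of $\{v=G\}$, which is optimal. The \emph{continuation intervals at
time $t$} are the components of the open set
\[\C_t:=\{x\in\R: v(t,x)>G(t,x)\}.\]

Let $L_i(t):=1-e^{-rt}F_i(t)$, with $L_i(\infty)=1$, and introduce the loss from waiting until $\tau$,
\[J(x,\tau):=\sum_i a_ie^{\mu_ix}\,\E^{\mu_i}[L_i(\tau)].\]
By \eqref{v},
\begin{equation}\label{criterion}
x\in\C_0\quad\Longleftrightarrow\quad J(x,\tau)<0\ \text{ for some }\tau.
\end{equation}

\begin{remark}\label{shift}
It suffices to study $\C_0$, with arbitrary non-zero weights. Indeed, $\C_t$ equals the set $\C_0$ of the
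problem with weights $a_ie^{-(r+\mu_i^2/2)t}F_i(t)$ and hazard rates $\lambda_i(t+\cdot)$. Conversely, let
non-zero weights $a_i$ and hazard rates $\lambda_i$ be given, and fix $t\geq0$ and $c,d>0$. Delay each hazard
rate by $t$, with the constant value $\lambda_i(0)$ on $[0,t]$. Set $g_i=d$ if $a_i>0$ and $g_i=-c$ if
$a_i<0$, and take $\pi_i$ proportional to $e^{(r+\lambda_i(0)+\mu_i^2/2)t}a_i/g_i$. The set $\C_t$ of this
problem is the set $\C_0$ of the given one. Thus all examples below can be placed at any time, using only the
two payoff values $d$ and $-c$ of \cite{EW}.
\end{remark}

\begin{remark}\label{monotone}
If all good types have drift at least $\mu_*$ and all bad types have drift at most $\mu_*$, then
$e^{-\mu_*x}J(x,\tau)$ is non-decreasing in $x$. By \eqref{criterion}, a threshold rule is then optimal,
whatever the horizons. The reverse ordering is symmetric. In particular, two types give at most one
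continuation interval.
\end{remark}

\section{An upper bound}

Define
\[H(t,x):=\sum_ia_iL_i(t)Z_i(t,x),\qquad \Omega:=\{(t,x)\in(0,\infty)\times\R:H(t,x)<0\}.\]

\begin{theorem}\label{count}
The number of components of $\C_0$ is at most the number of components of $\Omega$.
\end{theorem}

\begin{proof}
Let $q:=\sum_ia_iZ_i=G+H$ and $U:=v-q$. Since $q(t,x+B_t)$ is a martingale, $U(t,x+B_t)$ is a continuous
supermartingale, and a martingale up to the first entry time of $\{v=G\}$. The set $\{U>0\}$ is relatively
open in $[0,\infty)\times\R$. It contains $\Omega$, since $U\geq-H$, and it meets the line $t=0$ in
$\{0\}\times\C_0$, since $H(0,\cdot)=0$. Let $O$ be a component of $\{U>0\}$ that meets this line. It
suffices to show that $O$ contains a component of $\Omega$, and that $O$ meets only one component of
$\{0\}\times\C_0$.

For the first claim, it is enough to show that $O$ meets $\Omega$. Suppose that it does not. Then
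\[v-G=U+H\geq U>0\quad\text{on }O.\]
Take $(0,x)\in O$, and let $\sigma$ be the first exit time of $(t,x+B_t)$ from $O$. The set $\{v=G\}$ is not
entered before $\sigma$, and $U(\sigma,x+B_\sigma)=0$ on $\{\sigma<\infty\}$. By \eqref{decay}, for every
$T>0$,
\[U(0,x)=\E\left[U(T,x+B_T)1_{\{\sigma>T\}}\right]\leq\E\left[(v-G)(T,x+B_T)\right]
\leq2e^{-rT}\sum_i|a_i|e^{\mu_ix}.\]
Letting $T\to\infty$ contradicts $U(0,x)>0$.

For the second claim, let $(0,x_1),(0,x_2)\in O$ and $x_1<x<x_2$. Join the two points by a polygonal path in
$O$. By shifting this path slightly in the $t$-direction, reconnecting it to its endpoints and removing
loops, we obtain a simple polygonal arc $\Gamma\subset O$ which meets the line $t=0$ only at $(0,x_1)$ and
$(0,x_2)$. Together with $\{0\}\times[x_1,x_2]$ it forms a Jordan curve. The path $(t,x+B_t)$ is inside this
curve for small $t>0$, and outside it once $t$ exceeds the largest time coordinate on $\Gamma$. It therefore
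hits $\Gamma$ at a bounded stopping time $\sigma$, and
\[U(0,x)\geq\E\left[U(\sigma,x+B_\sigma)\right]\geq\min_\Gamma U>0.\]
Thus $[x_1,x_2]\subset\C_0$.
\end{proof}

A \emph{bad block} is a maximal set of consecutive indices $i$ with $a_i<0$. There are at most
$\lceil n/2\rceil$ bad blocks.

\begin{proposition}\label{linear}
Assume either that $F_1=\dots=F_n$, or that the horizons are exponential and $\lambda_i\geq\lambda_j$
whenever $i$ is good and $j$ is bad. Then, at every time, the number of continuation intervals is at most the
number $b$ of bad blocks.
\end{proposition}

\begin{proof}
Both assumptions are preserved by the time shift in Remark~\ref{shift}, so by Theorem~\ref{count} it
suffices to show that $\Omega$ has at most $b$ components.

There is a positive continuous function $L$ on $(0,\infty)$ such that each $c_i:=-a_iL_i/L$ is
non-decreasing. In the first case, take $L=L_1$. In the second, take $L(t)=1-e^{-(r+\lambda_*)t}$, where
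$\lambda_*\geq0$ separates the rates of the good types from those of the bad types; this works because the
logarithmic derivative $\rho/(e^{\rho t}-1)$ of $1-e^{-\rho t}$ is decreasing in $\rho$.

Let $M:=-H/L=\sum_ic_iZ_i$, and take $(t,x)\in\Omega$ and $T>t$. Let $\sigma$ be the minimum of $T-t$ and the
exit time of $(t+s,x+B_s)_{s\geq0}$ from $\Omega$. Then
\[\E[M(t+\sigma,x+B_\sigma)]\geq\sum_ic_i(t)\,\E[Z_i(t+\sigma,x+B_\sigma)]=M(t,x)>0.\]
Since $M=0$ at an exit point, the component of $\Omega$ that contains $(t,x)$ meets $\{T\}\times\R$.

Consequently, if $\Omega$ has at least $k$ components, then so does $\{x:M(T,x)>0\}$ for large $T$. Take
$\mu_-<\mu_1$ and $\mu_+>\mu_n$. For small $\varepsilon>0$, the function
$M(T,x)-\varepsilon(e^{\mu_-x}+e^{\mu_+x})$ is positive at $k$ points, negative somewhere between any two of
them, and negative for large $|x|$. It thus has at least $2k$ zeros. Its coefficients have at most $2b$ sign
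changes, also after terms with equal drifts are merged. Hence $k\leq b$.
\end{proof}

\section{Exponential horizons and fewnomials}

In this section the horizons are exponential. We write $\rho_i:=r+\lambda_i$, so that
$L_i(t)=1-e^{-\rho_it}$. For a deterministic time $t$, the loss $J(x,t)$ equals
\begin{equation}\label{ell}
\ell(t,x):=\sum_ia_ie^{\mu_ix}\left(1-e^{-\rho_it}\right).
\end{equation}
To pass from deterministic times to stopping times, we need an estimate whose \emph{relative} error is
uniform, since the loss may be arbitrarily small when $\tau$ is small.

\begin{lemma}\label{relative}
If $\rho>2\mu^2$, then every stopping time $\tau$ satisfies
\[\left|\E^\mu[1-e^{-\rho\tau}]-\E[1-e^{-\rho\tau}]\right|
\leq\sqrt{\frac{2\mu^2}{\rho-2\mu^2}}\;\E[1-e^{-\rho\tau}].\]
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $\tau$ is bounded. Let $Z_t=e^{\mu B_t-\mu^2t/2}$, and for a
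process $Y$ write $\langle Y\rangle:=\E\int_0^\tau\rho e^{-\rho t}Y_t\,dt$. Then
$\E^\mu[1-e^{-\rho\tau}]=\langle Z\rangle$ and $\E[1-e^{-\rho\tau}]=\langle1\rangle$. By It\^o's formula and
$Z^2\leq2+2(Z-1)^2$,
\[0\leq\rho\,\E\left[e^{-\rho\tau}(Z_\tau-1)^2\right]=\langle\mu^2Z^2-\rho(Z-1)^2\rangle
\leq2\mu^2\langle1\rangle-(\rho-2\mu^2)\langle(Z-1)^2\rangle.\]
The claim follows since $\langle Z-1\rangle^2\leq\langle1\rangle\langle(Z-1)^2\rangle$.
\end{proof}

\begin{proposition}\label{transfer}
Let $\ell$ be of the form \eqref{ell} with all $\rho_i\geq r$. Suppose that there are points
$x_1<y_1<x_2<\dots<y_{k-1}<x_k$ such that
\begin{equation}\label{static}
\inf_{t>0}\ell(t,x_j)<0\quad(1\leq j\leq k),\qquad
\inf_{t>0}\frac{\ell(t,y_j)}{1\wedge t}>0\quad(1\leq j<k).
\end{equation}
Then, for all small $\delta>0$, the problem with weights $a_i$, drifts $\delta\mu_i$ and hazard rates
$\rho_i-r$ has at least $k$ continuation intervals at time $0$. (Terms with $a_i=0$ are omitted.)
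\end{proposition}

\begin{proof}
In this problem $J(x_j/\delta,t)=\ell(t,x_j)$, so $x_j/\delta\in\C_0$. By Lemma~\ref{relative},
\eqref{static} and the inequality $1-e^{-\rho t}\leq(1\vee\rho)(1\wedge t)$, there are positive constants
$K_1,K_2$ such that, for all small $\delta$, all $j$ and all $\tau$,
\[J(y_j/\delta,\tau)=\sum_ia_ie^{\mu_iy_j}\E^{\delta\mu_i}[1-e^{-\rho_i\tau}]
\geq\E[\ell(\tau,y_j)]-K_2\delta\,\E[1\wedge\tau]\geq(K_1-K_2\delta)\,\E[1\wedge\tau].\]
Hence $y_j/\delta\notin\C_0$ when $\delta$ is small.
\end{proof}

At the points $y_j/\delta$, every delay is strictly suboptimal. The intervals are therefore not caused by the
way ties are broken.

\begin{remark}\label{sharp}
Let $P$ be a polynomial of degree $n-1$ with $n-1$ simple positive zeros and $P(0)<0$, and let $\rho\geq r$.
Then $\ell(t,x)=(1-e^{-\rho t})P(e^x)$ satisfies \eqref{static} with $k=\lceil n/2\rceil$. The bound
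$\lceil n/2\rceil$ from Proposition~\ref{linear} is thus attained with a type-independent horizon.
\end{remark}

Let $N(n)$ be the supremum of the number of continuation intervals, taken over all times and all problems
with at most $n$ types and exponential horizons. Let $S(m)$ be the supremum of the number of non-degenerate
zeros (zeros with invertible Jacobian) of a map $p=(p_1,p_2):\R^2\to\R^2$, where $p_1$ and $p_2$ are
exponential sums with at most $m$ exponents in total. The same supremum is obtained with integer exponents,
see \cite[Section 1]{BS}, so this agrees with the definition in the introduction.

The theorem of Bihan and Sottile \cite{BS} states that $D$ equations in $D$ variables with a total of
$D+k+1$ monomials, with real exponents, have fewer than $\frac{e^2+3}{4}2^{\binom k2}D^k$ non-degenerate
positive solutions. With $D=2$ and $k=m-3$, it gives
\begin{equation}\label{BS}
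S(m)<3\cdot2^{\binom{m-2}{2}},\qquad m\geq5.
\end{equation}
We now compare $N$ and $S$. The two algebraic devices in the proof are standard: components are counted by
critical points (cf.\ \cite[Section 4]{BS}), and a system is encoded as a sum of squares
(cf.\ \cite[Remark 18]{KPT}).

\begin{theorem}\label{main}
For all $n,m\geq1$,
\[N(n)\leq S(2n+4)\qquad\text{and}\qquad S(m)\leq N(m^2+m).\]
In particular, $N(n)<3\cdot2^{(n+1)(2n+1)}$, and $N$ is bounded by a polynomial if and only if $S$ is.
\end{theorem}

\begin{proof}
For the first inequality, it suffices by Remark~\ref{shift} and Theorem~\ref{count} to bound the number of
components of $\Omega$. The function $f:=-H$ is an exponential sum in $z=(t,x)\in\R^2$ with at most $2n$
exponents. It vanishes on the line $t=0$, so every component of $\Omega$ is a component of
$\{f>0\}\subset\R^2$. Choose points $z_1,\dots,z_k$ in distinct components.

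Let $w_1,w_2,w_3$ be the vertices of a triangle whose interior contains $0$ and all exponents of $f$, and set
$K(z):=\sum_{j=1}^3e^{w_j\cdot z}$. Then $f(z)/K(z)\to0$ and $|z|/K(z)\to0$ as $|z|\to\infty$. Take
$\varepsilon>0$ with $f(z_j)>2\varepsilon K(z_j)$ for all $j$. By Sard's theorem, $\nabla(f-\varepsilon K)$
has a regular value $w$ so small that $|w\cdot z|\leq\varepsilon K(z)/2$ for all $z$. The function
\[\phi(z):=f(z)-\varepsilon K(z)-w\cdot z\]
satisfies $\phi<f$ and $\phi(z_j)>0$, and it tends to $-\infty$ at infinity. The components of $\{\phi>0\}$
that contain $z_1,\dots,z_k$ are therefore distinct and bounded, and each contains a local maximum of $\phi$.
These maxima are $k$ non-degenerate zeros of $\nabla(f-\varepsilon K)-w$, which has at most $2n+4$ exponents.
Thus $k\leq S(2n+4)$.

For the second inequality, let $p$ have at most $m$ exponents and $k\geq1$ non-degenerate zeros $(t_j,x_j)$.
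After a rotation, the $x_j$ are distinct and the exponents have distinct $t$-components. Divide $p$ by the
exponential with the largest $t$-component. All non-constant terms of $p$ are then multiples of functions
$e^{\mu x-\rho t}$ with $\rho>0$. By translating and rescaling $t$, we may assume that all $t_j>0$ and that
all these $\rho$ are at least $r$.

Next, subtract from $p$ a small regular value which is different from its constant term. The $k$ zeros
persist by the inverse function theorem; we keep the notation, with $x_1<\dots<x_k$ and $t_j>0$. Now the
constant term of $p$ is non-zero, and the zero set of $p$ is discrete and hence countable. Choose
$y_j\in(x_j,x_{j+1})$ such that $p(\cdot,y_j)$ has no zero. Since $p(t,y_j)$ tends to the constant term as
$t\to\infty$, there is $\eta>0$ with $|p(t,y_j)|^2\geq2\eta$ for all $t\geq0$ and all $j$. Hence
\[\ell(t,x):=(1-e^{-rt})\left(p_1(t,x)^2+p_2(t,x)^2-\eta\right)\]
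satisfies \eqref{static}.

The second factor has at most $m(m+1)/2$ exponents, including $0$. Thus
$\ell=c_0+\sum_ic_ie^{\mu_ix-\rho_it}$, with at most $m^2+m$ terms and all $\rho_i\geq r$. Subtracting
$\ell(0,x)=0$ puts $\ell$ in the form \eqref{ell} with $a_i=-c_i$, and Proposition~\ref{transfer} gives
$k\leq N(m^2+m)$. The remaining statements follow from the two inequalities and \eqref{BS}.
\end{proof}

\section{An example: nearly equal hazard rates}

Equal hazard rates allow at most $\lceil n/2\rceil$ continuation intervals. In this section we show that an
arbitrarily small spread of the rates allows quadratically many, even if candidates who test better are lost
faster.

\begin{theorem}\label{quadratic}
Let $n\geq9$, $t_0\geq0$ and $c,d>0$, and let $I\subset(0,\infty)$ be a non-empty open interval. There is a
problem with at most $n$ types, payoffs in $\{d,-c\}$, drifts $\mu_1<\mu_2<\cdots$ and constant hazard rates
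$\lambda_1<\lambda_2<\cdots$ in $I$, which has at least
\[2\left\lfloor\frac{n-1}{8}\right\rfloor^2\]
continuation intervals at time $t_0$.
\end{theorem}

\begin{proof}
Let $p:=\lfloor(n-1)/8\rfloor$ and $k:=2p$. We construct a loss function which is negative at the points of a
sheared $p\times k$ grid, and positive on lines that separate these points. Choose $\varepsilon>0$ and
\[\beta_1<\dots<\beta_{2k+1}<\beta_1+\varepsilon\qquad\text{with}\qquad
[\beta_1,\beta_1+(2p+1)\varepsilon]\subset r+I.\]
There is a non-zero function
\[A(t)=\sum_{l=1}^{2k+1}b_l\left(1-e^{-\beta_lt}\right)\]
with $A(s)=A'(s)=0$ for $s=1,\dots,k$, since these are $2k$ homogeneous linear equations in $2k+1$ unknowns.
As $A(0)=0$, we have found $2k+1$ zeros, counted with multiplicity, of an exponential sum with at most $2k+2$
terms. By Descartes' rule there are no further zeros, the multiplicities are exact, and the constant term is
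non-zero. After a change of sign if necessary,
\[A'(0)>0,\qquad A(\infty)>0,\qquad A(t)>0\ \text{ for }t\in(0,\infty)\setminus\{1,\dots,k\}.\]

Let $P(z):=\prod_{l=0}^{p-1}(z-e^{\varepsilon kl})$, and for $\eta\geq0$ define
\[\ell_\eta(t,x):=A(t)+\left(e^{-\beta_1t}-e^{-\beta_2t}\right)\left(P(e^{x-\varepsilon t})^2-\eta\right).\]
If $P(z)^2-\eta=\sum_{j=0}^{2p}c_jz^j$, then the second summand equals
\[\sum_{j=0}^{2p}c_je^{jx}\left[\left(1-e^{-(\beta_2+j\varepsilon)t}\right)
-\left(1-e^{-(\beta_1+j\varepsilon)t}\right)\right].\]
Hence $\ell_\eta$ has the form \eqref{ell}, and the pairs $(\mu_i,\rho_i)$ are among
\[(0,\beta_l),\quad 1\leq l\leq2k+1,\qquad\text{and}\qquad
(j,\beta_1+j\varepsilon),\ (j,\beta_2+j\varepsilon),\quad1\leq j\leq2p.\]
There are $2k+1+4p=8p+1\leq n$ such pairs. The $\rho_i$ are distinct and lie in $r+I$, and $\mu_i$ is a
non-decreasing function of $\rho_i$.

Set $x_j:=\varepsilon j$ for $1\leq j\leq pk$, and $y_j:=\varepsilon(j+\frac12)$ for $1\leq j<pk$. We have
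$\ell_0\geq A$. Moreover, $\ell_0(s,y_j)>0$ for $s=1,\dots,k$, because $y_j-\varepsilon s$ is not an integer
multiple of $\varepsilon$. It follows that $\inf_{t>0}\ell_0(t,y_j)/(1\wedge t)>0$. Since
$|\ell_\eta-\ell_0|$ is at most a constant times $\eta(1\wedge t)$, the same holds for $\ell_\eta$ when
$\eta>0$ is small. On the other hand, writing $j=kl+s$ with $0\leq l<p$ and $1\leq s\leq k$, we find that
\[\ell_\eta(s,x_j)=-\eta\left(e^{-\beta_1s}-e^{-\beta_2s}\right)<0.\]
Thus \eqref{static} holds with $pk=2p^2$ points $x_j$.

Finally, replace each $\mu_i$ by $\mu_i+\varepsilon'\rho_i$. At the finitely many points $x_j$ and $y_j$,
this changes the loss by $O(\varepsilon')(1\wedge t)$, so \eqref{static} is preserved for small
$\varepsilon'>0$. The drifts are now strictly increasing in the rates. Proposition~\ref{transfer} and
Remark~\ref{shift} complete the proof.
\end{proof}

\section{An example: three types and infinitely many intervals}

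We now allow the hazard rates to vary in time. By Remark~\ref{monotone}, two types still give at most one
continuation interval. With three types there is no finite bound, even for hazard rates that are uniformly
close to constants.

\begin{theorem}\label{infinite}
Let $0<\lambda<\lambda'$, $t_0\geq0$ and $c,d>0$. Consider three types $-,0,+$ with drifts $-\delta,0,\delta$
and payoffs $d,-c,d$, where $\delta>0$ is sufficiently small in terms of $r,\lambda,\lambda'$. For every
$\varepsilon>0$ there are a prior and $\frac12$-H\"older continuous hazard rates with
\[\sup_t|\lambda_\pm(t)-\lambda|<\varepsilon,\qquad\sup_t|\lambda_0(t)-\lambda'|<\varepsilon,\]
for which there are infinitely many continuation intervals at time $t_0$.
\end{theorem}

\begin{proof}
By Remark~\ref{shift} we may take $t_0=0$ and prescribe the weights. Let $\rho:=r+\lambda$ and
$\rho':=r+\lambda'$, and set
\[a_\pm:=\frac1\rho,\qquad a_0:=-\frac2{\rho'},\qquad
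u(t):=\frac{1-e^{-\rho t}}{\rho},\qquad w(t):=\frac{1-e^{-\rho't}}{\rho'}.\]
The function $u-w$ is strictly increasing, and $u(t)-w(t)\sim(\rho'-\rho)t^2/2$ as $t\to0$. We can therefore
fix $T\geq1$ and then $\kappa>0$ such that
\begin{equation}\label{T}
\frac{e^{-\rho'T}}{\rho'}\leq\frac{u(T)-w(T)}2,\qquad
\frac{u(t)-w(t)}2\geq\kappa t^2\quad\text{for }0\leq t\leq T.
\end{equation}
We assume that $\delta^2<\min\{1/T,\kappa/2\}$.

\emph{The horizons.} Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,\frac12]$ and equal to $0$
on $[1,\infty)$. For $\eta\in(0,1)$, let
\[\xi(t):=10\sqrt{\rho't}\;\chi(t/\eta),\qquad
\psi(z):=\frac{z^2}{100}\cos(\pi\log_2z)\ \ (z>0),\qquad\psi(0):=0,\]
and define $F_i(t):=e^{rt}(1-L_i(t))$, where
\[L_\pm:=\rho\,u\,e^{\mp\xi},\qquad L_0:=\rho'\left(w+u\,\psi(\xi)\right).\]
The functions $\xi(t)$ and $t\xi'(t)$ are $\frac12$-Hölder continuous, vanish at $0$ and on $[\eta,\infty)$,
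and are uniformly $O(\sqrt\eta)$. Also, $u(t)/t$ is smooth and $\psi'$ is Lipschitz. Hence $L_\pm-\rho u$ and
$L_0-\rho'w$ are supported in $[0,\eta]$, have $\frac12$-Hölder continuous derivatives, and tend to $0$ in
$C^1$ as $\eta\to0$. For small $\eta$, the $F_i$ are therefore positive, and the hazard rates
$\lambda_i=L_i'/(1-L_i)-r$ are positive, $\frac12$-Hölder continuous and within $\varepsilon$ of the
required constants. Fix such an $\eta$.

\emph{Continuation points.} For every large integer $j$ there is $t_j\in(0,\eta/2)$ with $\xi(t_j)=4^{-j}$,
and $t_j\to0$. Then $\psi(\xi(t_j))=\rho't_j$, so
\[\tfrac12J(4^{-j}/\delta,t_j)=u(t_j)-w(t_j)-\rho't_ju(t_j)
=\left(\frac{\rho'-\rho}{2}-\rho'+o(1)\right)t_j^2.\]
Thus $4^{-j}/\delta\in\C_0$ for all large $j$.

\emph{Stopping points.} Let $y=2\cdot4^{-j}$ for an integer $j$. We first note that
\begin{equation}\label{psi}
\psi(z)\leq(y-z)^2/8\quad\text{for all }z\geq0.
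\end{equation}
Indeed, if $\psi(z)>0$, then $\log_2z$ is within $\frac12$ of an even integer, whereas $\log_2y$ is odd.
Hence $|y-z|\geq(1-2^{-1/2})z$, and $(1-2^{-1/2})^2/8>1/100$.

Let $\tau$ be any stopping time, and let $\sigma:=\tau\wedge T$. We have $L_\pm(\tau)\geq L_\pm(\sigma)$ and,
by \eqref{T},
\[L_0(\tau)\leq L_0(\sigma)+e^{-\rho'T}1_{\{\sigma=T\}}
\leq L_0(\sigma)+\rho'\,\frac{u(\sigma)-w(\sigma)}{2}.\]
Girsanov's theorem at the bounded time $\sigma$ then gives
\[\tfrac12J(y/\delta,\tau)\geq
\E\left[u\,e^{-\delta^2\sigma/2}\cosh(y-\xi+\delta B_\sigma)-w-u\,\psi(\xi)-\frac{u-w}{2}\right],\]
where $u$, $w$ and $\xi$ are evaluated at $\sigma$. Using $e^{-\delta^2\sigma/2}\geq1-\delta^2\sigma/2\geq\frac12$,
$\cosh z\geq1+z^2/2$ and $(z_1+z_2)^2\geq z_1^2/2-z_2^2$, we obtain
\[e^{-\delta^2\sigma/2}\cosh(y-\xi+\delta B_\sigma)
\geq1-\frac{\delta^2\sigma}{2}+\frac{(y-\xi)^2}{8}-\frac{\delta^2B_\sigma^2}{4}.\]
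Together with \eqref{T}, \eqref{psi} and $u(t)\leq t$, this yields
\[\tfrac12J(y/\delta,\tau)\geq
\left(\kappa-\frac{\delta^2}{2}\right)\E[\sigma^2]-\frac{\delta^2}{4}\E[\sigma B_\sigma^2].\]
Since $B_t^4-6tB_t^2+3t^2$ is a martingale, $\E[B_\sigma^4]\leq6\E[\sigma B_\sigma^2]$. The Cauchy--Schwarz
inequality then gives $\E[\sigma B_\sigma^2]\leq6\E[\sigma^2]$. Therefore
\[\tfrac12J(y/\delta,\tau)\geq(\kappa-2\delta^2)\,\E[\sigma^2]\geq0,\]
and $y/\delta\notin\C_0$ by \eqref{criterion}.

The continuation points $4^{-j}/\delta$ alternate with the stopping points $2\cdot4^{-j}/\delta$, so $\C_0$
has infinitely many components.
\end{proof}

\end{document}
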